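# EXACT ATTAINMENT OF QUANTUM FISHER INFORMATION IN MIXED STATE SYSTEMS

Claude

*Autonomous unpublished manuscript*

The Fisher information of a measurement on a quantum system is bounded by Helstrom's quantum information. For one parameter and two-dimensional mixed states, the measurements reaching the bound were described by Luati [(2004) *Ann. Statist.* **32** 1770–1779]. For several parameters and general mixed states, partial commutativity of the quantum scores is necessary for equality but not sufficient, and deciding whether equality is possible on one copy of the system is NP-hard.

We show that the problem has a complete and explicit solution once the number of copies may be a stopping time with finite mean. In every finite dimension, and for every rank and number of parameters, the quantum information matrix is attained exactly if and only if two commutation relations hold. The sample size can then be given exponential tails. Under a regularity condition on the motion of the support, the same relations are necessary and sufficient for exact attainment on a fixed number of copies. Without that condition a random sample size can be indispensable.

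**1. Introduction.** A quantum statistical model is a family of density matrices $\rho(\theta)$. Each measurement $M$ turns it into a classical model, whose Fisher information obeys the inequality

$$i(\theta,M)\le I(\theta) \tag{1}$$

of Braunstein and Caves (1994). Here $I(\theta)$ is the quantum information of Helstrom (1967). The basic design question is whether equality can hold in (1), and for which $M$.

For a scalar parameter, Barndorff-Nielsen and Gill (2000) described the attaining measurements of two-dimensional pure states, and Luati (2004) treated two-dimensional mixed states. For a vector parameter an attaining measurement need not exist. The criterion is known for pure states [Matsumoto (2002)] and for states of full rank, where the quantum scores must commute. The general case is one of the five problems listed by Horodecki, Rudnicki and Życzkowski (2022).

Yang, Pang, Zhou and Jordan (2019) proved that the commutators of the scores must vanish when compressed to the support of the state. This is called *partial commutativity*. It is not sufficient [Yang, Imai and Pezzè (2026)]. Exact reformulations exist, in terms of commuting extensions [Suzuki, Yang and Hayashi (2020)] and of a cone of separable matrices [Hayashi and Ouyang (2023)]. However, Conlon et al. (2026) have shown that attainability on one copy is NP-hard to decide.

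One may also measure several copies jointly. As their number tends to infinity, the bound is approached exactly when the commutators of the scores have mean zero [Ragy, Jarzyna and Demkowicz-Dobrzański (2016)]. Less is known about exact equality with finite resources. The gap persistence theorem of Conlon, Suzuki, Lam and Assad (2022) shows that no fixed number of copies repairs a failure of partial commutativity. Li (2026) found a three-parameter model that attains the related Holevo bound on two copies but not on one, and left open which rank-deficient models behave in this way.

Here we allow the number $N$ of copies to be chosen during the experiment, as in sequential analysis. The inequality becomes $i(\theta,M)\le E_\theta(N)I(\theta)$. Theorem 1 determines all finite-dimensional models for which equality is possible. The criterion is partial commutativity together with a second commutation relation, and both are checked by linear algebra. Theorem 2 shows that for regular models the same criterion governs equality with a nonrandom $N$.

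Section 2 sets up sequential measurements and characterizes the attaining ones. Section 3 states the existence theorems, with examples that show their limits. Section 4 discusses the results, and all proofs are collected in Section 5.

**2. Sequential measurements and the information inequality.** Let $\rho(\theta)$ be a continuously differentiable family of density matrices on $\mathcal H=\mathbb C^d$, with $\theta$ in an open subset of $\mathbb R^k$. Fix $\theta$ and write $\rho=\rho(\theta)$. Let $S$ be the range of $\rho$ and $r$ its dimension. Let $P$ be the projector onto $S$, and $Q=\mathsf I-P$.

Nonnegativity of the family forces $Q(\partial_j\rho)Q=0$. Hence there are Hermitian matrices $L_1,\dots,L_k$, the *quantum scores* or symmetric logarithmic derivatives, such that

$$\partial_j\rho=\tfrac12(\rho L_j+L_j\rho).$$

The products $L_jP$ are uniquely determined, and $\operatorname{tr}(\rho L_j)=0$. The quantum information matrix is $I(\theta)_{jl}=\operatorname{Re}\operatorname{tr}(\rho L_jL_l)$. Conversely, any Hermitian $L_j$ with $\operatorname{tr}(\rho L_j)=0$ are the scores at $\theta=0$ of the family proportional to $e^{L_\theta/2}\rho e^{L_\theta/2}$. Here and below $L_u=\sum_j u_jL_j$, and similarly for other indexed matrices.

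For a matrix $X$ on $\mathcal H$ or on $S$, let $X^{(n)}$ be the sum of the $n$ operators that act as $X$ on one factor of the $n$-fold tensor power. Put $P_n=P^{\otimes n}$. The scores of $\rho^{\otimes n}$ are the $L_j^{(n)}$.

A *sequential measurement* $M$ consists of measurable families of nonnegative matrices $m_n(x)$ on $\mathcal H^{\otimes n}$ and $\sigma$-finite measures $\mu_n$, for $n\ge1$, such that

$$R_0=1,\qquad R_n=R_{n-1}\otimes\mathsf I-\int m_n(x)\,\mu_n(dx)\ \ge\ 0. \tag{2}$$

The experiment stops after $N=n$ copies with result $x$ according to the density

$$p(n,x;\theta)=\operatorname{tr}\{\rho(\theta)^{\otimes n}m_n(x)\},$$

and $\Pr_\theta(N>n)=\operatorname{tr}(\rho^{\otimes n}R_n)$. This describes any procedure that receives copies one at a time, may store and process them jointly, and decides by measurement whether to request another. Such procedures have been studied for hypothesis testing by Martínez Vargas et al. (2021). We say that $N$ is *bounded* if $R_n=0$ for some $n$. Ordinary measurements on $n$ copies are the case $N\equiv n$.

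As in Luati (2004), only outcomes of positive density contribute to the Fisher information:

$$i(\theta,M)=\sum_{n\ge1}\int_{\{p>0\}}p^{-1}(\nabla p)(\nabla p)^T\,d\mu_n .$$

The first lemma is a quantum form of the sequential information inequality of Wolfowitz (1947).

LEMMA 1. *If $E_\theta(N)<\infty$, then*

$$i(\theta,M)\le E_\theta(N)\,I(\theta). \tag{3}$$

*Equality holds if and only if the following two conditions are met.*

(a) *For every $n$ and $\mu_n$-almost every $x$, there is $y=y(n,x)\in\mathbb R^k$ such that $m_n(x)(L_j^{(n)}-y_j)P_n=0$ for all $j$.*

(b) *For all $j$, $\operatorname{tr}(\rho^{\otimes n}L_j^{(n)}R_nL_j^{(n)})\to0$ as $n\to\infty$.*

We call $M$ *attaining* if $E_\theta(N)<\infty$ and equality holds in (3). For bounded $N$, condition (b) is automatic. For $N\equiv1$, condition (a) is the familiar equality condition for (1).

Take $N\equiv1$, $k=1$, $r=d=2$ and $I(\theta)>0$. Then (a) says that $m_1(x)$ is a multiple of an eigenprojector of $L_1$. This is Theorem 1 of Luati (2004), provided the real proportionality constant in that theorem is understood to take one of the two values that arise in its proof. An arbitrary real constant does not suffice.

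**3. Attainability conditions in arbitrary mixed states.** Define operators on $S$ by

$$A_j=PL_jP,\qquad C_{jl}=PL_jQL_lP,$$

and put $J_{jl}=\operatorname{tr}C_{jl}$. The block matrix $C=[C_{jl}]$ is nonnegative. Separating the terms that act on one copy from those that act on two gives

$$P_nL_j^{(n)}P_n=A_j^{(n)},\qquad P_nL_j^{(n)}L_l^{(n)}P_n=A_j^{(n)}A_l^{(n)}+C_{jl}^{(n)}. \tag{4}$$

Let

$$K=\{u\in\mathbb R^k:\ QL_uP=0\}$$

be the space of directions along which the support does not move to first order. The two conditions are:

(C1) $P[L_j,L_l]P=0$ for all $j,l$;

(C2) $[A_u,C_{jl}]=0$ for all $u\in K$ and all $j,l$.

Condition (C1) is partial commutativity. It says that $A_jA_l+C_{jl}$ is symmetric in $j,l$. It implies that $J$ is real and symmetric with kernel $K$, and that $[A_u,A_j]=0$ for $u\in K$. Condition (C2) is vacuous when $K=\{0\}$.

Attaining measurements will be obtained by solving a moment problem. By a *measurement on $\mathbb R^k$* we mean a measure $\mathcal E$ on $\mathbb R^k$ whose values are nonnegative operators and whose total mass is the identity. The next lemma is a form of Naimark dilation, in the spirit of the reformulations cited in Section 1.

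LEMMA 2. *Let $T_1,\dots,T_k$ be Hermitian operators on a finite-dimensional space $\mathcal H'$, and let $P'$ project onto a subspace $V$. Suppose that a finitely supported measurement $\mathcal E$ on $\mathbb R^k$, acting on $V$, satisfies*

$$\int y_j\,d\mathcal E=P'T_jP',\qquad \int y_jy_l\,d\mathcal E=P'T_jT_lP'.$$

*Then there are a measurement $\{M_x\}$ on $\mathcal H'$ with finitely many outcomes and points $y(x)\in\mathbb R^k$ such that $M_x\{T_j-y_j(x)\}P'=0$ for all $x$ and $j$.*

The main technical step shows that the moments (4) can be realized exactly after adding a covariance of smaller order than $n$. No state is involved.

LEMMA 3. *Let Hermitian matrices $L_1,\dots,L_k$ and a projector $P$ satisfy* (C1) *and* (C2). *There is a constant $\kappa>0$ with the following property. For every integer $n\ge0$ and every real $s\ge\kappa n^{3/4}$, some finitely supported measurement $\mathcal E$ on $\mathbb R^k$, acting on $S^{\otimes n}$, satisfies*

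$$\int y_j\,d\mathcal E=A_j^{(n)},\qquad \int y_jy_l\,d\mathcal E=A_j^{(n)}A_l^{(n)}+C_{jl}^{(n)}+sJ_{jl}\mathsf I. \tag{5}$$

The extra covariance can be drawn from the sample itself at no cost in information. This leads to the main result.

THEOREM 1. *For any $d$, $r$ and $k$, the following statements are equivalent.*

(i) *Some sequential measurement with $E_\theta(N)<\infty$ satisfies $i(\theta,M)=E_\theta(N)I(\theta)$.*

(ii) *Conditions* (C1) *and* (C2) *hold.*

(iii) *There is a measurement as in* (i), *with finitely many outcomes for each $n$, such that $\Pr_{\theta'}(N>n)$ decays exponentially in $n$ at every $\theta'$ with $\operatorname{rank}\rho(\theta')\ge r$. This includes a neighborhood of $\theta$.*

The stopping rule in (iii) is simple. Copies are taken in groups of $r$, and each group is tested for antisymmetry under permutations. Sampling stops as soon as the number of successes is at least $\kappa n^{3/4}$, where $n$ is the number of copies used. One joint measurement is then made on all of them. Each success contributes exactly one term $J$ to (5), because $X^{(r)}$ acts on the line $\bigwedge^rS$ as the scalar $\operatorname{tr}X$.

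We now turn to nonrandom sample sizes. Call the model *regular at $\theta$* if, for every $z\in\mathbb C^k$, the map $QL_zP:S\to S^\perp$ is either zero or injective. Pure states and states of full rank are always regular. So is every model with $C>0$.

THEOREM 2. *For a model that is regular at $\theta$, the following statements are equivalent.*

(i) *For some $n$, a measurement on $n$ copies has $i(\theta,M)=nI(\theta)$.*

(ii) *Conditions* (C1) *and* (C2) *hold.*

(iii) *For every sufficiently large $n$, a measurement on $n$ copies with finitely many outcomes has $i(\theta,M)=nI(\theta)$.*

The last result shows that (C2), the use of several copies, and the random sample size are each needed.

PROPOSITION 1. (a) *There is a model with $k=2$ and $d=3$ that satisfies* (C1) *but not* (C2).

(b) *There is a regular model with $k=2$ and $d=9$ that satisfies* (C1) *and* (C2), *but for which $\operatorname{tr}\{I(\theta)-i(\theta,M)\}$ is bounded away from zero over all measurements on one copy.*

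(c) *For any model, put $\rho'(\theta)=\frac12\rho(\theta)\oplus\frac12$ on $\mathcal H\oplus\mathbb C$. Then $\rho'$ has an attaining measurement with bounded $N$ if and only if $\rho$ has one with $N\equiv1$. In particular, there is a model with $k=2$ and $d=10$ that has attaining measurements, all of which have unbounded $N$.*

**4. Discussion.** For $r=d$, conditions (C1) and (C2) reduce to commutativity of the scores. For $r=1$ they reduce to Matsumoto's condition, and for $k=1$ they always hold. Theorem 1 extends these criteria to every rank. It also shows that a finite mean sample size can always be improved to exponential tails.

The difficulty of the attainability problem thus depends on how the sample size is constrained. By Proposition 1(c) and the theorem of Conlon et al. (2026), attainability with bounded $N$ is NP-hard to decide. Attainability with finite mean is decided by solving linear equations and multiplying matrices.

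Theorem 2 covers the typical case when the kernel is large. If $d\ge(k+1)r$, we can replace $C$ by $C+\varepsilon\mathsf I$ through a small change of the maps $QL_jP$, and this preserves (C1). The models with $C>0$ are therefore open and dense among the partially commuting ones. All of them attain the bound exactly on finitely many copies. By Proposition 1(b), a one-copy gap can close on finitely many copies even for Helstrom's bound and two parameters. Gap persistence should therefore be read as a statement about the failure of (C1), rather than about one-copy attainability itself.

Two ingredients of the construction are borrowed. The antisymmetry test is a coarse version of the measurement of Keyl and Werner (2001). The first step in the proof of Lemma 3 uses Gaussian pointers in the manner of Arthurs and Kelly (1965). Collective versions of these serve to approach the bound asymptotically, for example in Aziz, Smerzi and Wang (2026). The contribution here is to remove the remaining error exactly, and to identify when this is possible.

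As in the one-copy theory, attainment is at a given $\theta$, and the final measurement depends on that value. The procedure requires quantum memory, and we have not optimized $\kappa$ or the exponent $3/4$. We give no criterion for bounded $N$ in nonregular models. Finally, some authors credit outcomes of probability zero with a limiting contribution to Fisher information. Our attaining measurements need no such credit, but the necessity of (C2) refers to the definition in Section 2.

**5. Proofs.**

PROOF OF LEMMA 1 (The sequential inequality). Let $\sigma$ and $\tau$ be density matrices supported in $S$, with $\operatorname{tr}(\tau L_j)=0$ for all $j$. Put $\omega_n=\sigma\otimes\tau^{\otimes(n-1)}$. Define nonnegative Hermitian $k\times k$ matrices by $Z(\sigma)_{jl}=\operatorname{tr}(\sigma L_jL_l)$ and

$$(F_n)_{jl}=\int\operatorname{tr}\{\omega_nL_j^{(n)}m_n(x)L_l^{(n)}\}\,d\mu_n,\qquad (G_n)_{jl}=\operatorname{tr}\{\omega_nL_j^{(n)}R_nL_l^{(n)}\}.$$

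By (2), $F_1+G_1=Z(\sigma)$. Next expand $L_j^{(n+1)}=L_j^{(n)}\otimes\mathsf I+\mathsf I\otimes L_j$. The cross terms vanish because $\operatorname{tr}(\tau L_j)=0$, so

$$F_{n+1}+G_{n+1}=G_n+\operatorname{tr}(\omega_nR_n)Z(\tau).$$

Summation gives, for every $g\ge1$,

$$\sum_{n=1}^gF_n+G_g=Z(\sigma)+\sum_{n=1}^{g-1}\operatorname{tr}(\omega_nR_n)\,Z(\tau). \tag{6}$$

Take $\sigma=\tau=\rho$. The right side tends to $E_\theta(N)Z(\rho)$. Hence $\sum_nF_n$ converges and $G_g$ has a limit.

Put $y=\nabla p/p$ where $p>0$, and $y=0$ elsewhere. For real $u$, we have $\partial_up=\operatorname{Re}\operatorname{tr}\{\rho^{\otimes n}m_nL_u^{(n)}\}$. Expanding the squared Hilbert–Schmidt norm below therefore gives

$$u^T\{E_\theta(N)I(\theta)-i(\theta,M)\}u=\sum_n\int\big\|m_n^{1/2}(L_u^{(n)}-u\cdot y)(\rho^{\otimes n})^{1/2}\big\|_2^2\,d\mu_n+\lim_g u^TG_gu. \tag{7}$$

This proves (3). It also shows that equality is equivalent to (b) together with (a) for this particular $y$.

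Suppose that (a) holds for some other $y$. Where $p>0$ it gives $\nabla p=yp$, so $y$ is the one just used. Where $p=0$ we have $m_nP_n=0$, so the value of $y$ is irrelevant. □

PROOF OF LEMMA 2 (From moments to measurements). Let $\mathcal E$ have mass $\mathcal E_x$ at the point $y(x)$. Set $T_0=\mathsf I$ and $y_0(x)=1$. For $a=0,\dots,k$, define

$$\widetilde T_a:V\to\bigoplus_xV,\qquad \widetilde T_av=\big(y_a(x)\mathcal E_x^{1/2}v\big)_x.$$

By hypothesis, $\langle\widetilde T_av,\widetilde T_bv'\rangle=\langle T_av,T_bv'\rangle$ for all $v,v'\in V$. Thus there is a partial isometry $U$, with initial space $\sum_aT_aV$, such that $UT_av=\widetilde T_av$.

Let $\Pi_x$ project onto the $x$th summand, and put $M_x=U^*\Pi_xU$. Then $\Pi_xU\{T_j-y_j(x)\}v=0$ for $v\in V$. Complete the measurement with the element $\mathsf I-U^*U$. It annihilates every $T_aV$, so it may be assigned $y=0$. □

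PROOF OF LEMMA 3 (Exact realization of the moments). For $n=0$ we only need a finitely supported distribution with mean zero and covariance $sJ$. So let $n\ge1$.

*Reduction to $J=\mathsf I$.* After a real linear change of coordinates, $J=\mathsf I_{k'}\oplus0$. For $j>k'$ we have $C_{jl}=C_{lj}=0$. By (C1) and (C2), such an $A_j$ commutes with every $A_l$ and every block of $C$.

Let $\Pi_z$, $z\in\mathbb R^{k-k'}$, be the joint spectral projectors of the $A_j^{(n)}$ with $j>k'$. They commute with the right sides of (5). Suppose that $\mathcal E'$ solves (5) for the first $k'$ indices. Then the measurement with mass $\Pi_z\mathcal E'(\{y\})\Pi_z$ at $(y,z)$ solves it for all indices. If $k'=0$, the $\Pi_z$ themselves do so. We may therefore assume $J=\mathsf I_k$.

From now on $u$ is a real unit vector. The symbol $O(\cdot)$ refers to the operator norm, with constants independent of $n$, $u$ and $t$. Put

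$$\lambda_2=\tfrac13n^{-1/4},\qquad \lambda_3=\tfrac13n^{-2},\qquad \lambda_1=1-\lambda_2-\lambda_3 .$$

We construct $\mathcal E$ as a mixture $\lambda_1\mathcal E_1+\lambda_2\mathcal E_2+\lambda_3\mathcal E_3$.

*Step 1: an approximate solution.* Let $h>0$ be such that $h^2$ is the $N(0,\delta^2\mathsf I_k)$ density, where $\delta=n^{-3/8}$. Consider the Schwartz function

$$\Phi(t)=h(t)\exp(\mathrm iL_t^{(n)})P_n,\qquad t\in\mathbb R^k,$$

whose values are maps from $S^{\otimes n}$ to $\mathcal H^{\otimes n}$. Define

$$\widehat\Phi(y)=(2\pi)^{-k/2}\int e^{-\mathrm it\cdot y}\Phi(t)\,dt,\qquad \mathcal E_1(dy)=\widehat\Phi(y)^*\widehat\Phi(y)\,dy.$$

By Plancherel's theorem, $\mathcal E_1$ has total mass $\mathsf I$. Duhamel's formula gives

$$-\mathrm i\,\partial_u\Phi=\exp(\mathrm iL_t^{(n)})\{h\widetilde L_u(t)^{(n)}-\mathrm i\,\partial_uh\}P_n,\qquad \widetilde L_u(t)=\int_0^1e^{-\mathrm i\xi L_t}L_ue^{\mathrm i\xi L_t}\,d\xi .$$

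The matrix $\widetilde L_u(t)$ is Hermitian and bounded uniformly in $t$. For all $t$ it equals $L_u-\frac{\mathrm i}2[L_t,L_u]+O(|t|^2)$. Condition (C1) removes the linear term from its compression to $S$, so

$$a_u(t):=P\widetilde L_u(t)P=A_u+O(|t|^2),\qquad c_u(t):=P\widetilde L_u(t)Q\widetilde L_u(t)P=C_{uu}+O(|t|).$$

Here $C_{uu}=\sum_{j,l}u_ju_lC_{jl}$. Put $\bar a_u=\int h^2a_u\,dt$, so that $\bar a_u=A_u+O(n^{-3/4})$.

Apply Plancherel's theorem again, using $\int h\,\partial_uh\,dt=0$ and $\int(\partial_uh)^2dt=(4\delta^2)^{-1}$. Together with (4) for $\widetilde L_u(t)$, this gives $\int(u\cdot y)\,d\mathcal E_1=\bar a_u^{(n)}$ and

$$\begin{aligned}\int(u\cdot y)^2d\mathcal E_1&=\int h^2\big\{(a_u^{(n)})^2+c_u^{(n)}\big\}\,dt+\frac1{4\delta^2}\\
&=(\bar a_u^{(n)})^2+\int h^2\big\{(a_u-\bar a_u)^{(n)}\big\}^2dt+C_{uu}^{(n)}+O(n\delta+\delta^{-2})\\
&=(\bar a_u^{(n)})^2+C_{uu}^{(n)}+O(n^{3/4}).\end{aligned}\tag{8}$$

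The last line holds because the remaining integral is $O(n^2\delta^4)=O(n^{1/2})$.

*Step 2: correcting the first moments.* Define Hermitian $a_j'$ by $\lambda_1\bar a_j+\lambda_2a_j'=A_j$. Then

$$a_j'-A_j=\lambda_2^{-1}\{\lambda_3A_j+\lambda_1(A_j-\bar a_j)\}=O(n^{-1/2}).$$

On one copy of $S$, choose $j$ uniformly at random and measure $a_j'$. Report the observed eigenvalue times $ke_j$, where $e_j$ is the $j$th coordinate vector. Let $\mathcal E_2$ be the measurement that does this separately on $n$ copies and adds the reports. Its first moments are $a_j'^{(n)}$, and

$$\int(u\cdot y)^2d\mathcal E_2=(a_u'^{(n)})^2+\Big(k\sum_ju_j^2a_j'^2-a_u'^2\Big)^{(n)}=(a_u'^{(n)})^2+O(n). \tag{9}$$

Thus $\lambda_1\mathcal E_1+\lambda_2\mathcal E_2$ has first moments exactly $A_j^{(n)}$.

The operators $\bar a_u^{(n)}$, $a_u'^{(n)}$ and $0$, with weights $\lambda_1,\lambda_2,\lambda_3$, have mean $A_u^{(n)}$. The variance decomposition therefore gives

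$$\begin{aligned}&\lambda_1(\bar a_u^{(n)})^2+\lambda_2(a_u'^{(n)})^2-(A_u^{(n)})^2\\&\qquad=\lambda_1\{(\bar a_u-A_u)^{(n)}\}^2+\lambda_2\{(a_u'-A_u)^{(n)}\}^2+\lambda_3(A_u^{(n)})^2=O(n^{3/4}).\end{aligned}\tag{10}$$

Define

$$D_{jl}=A_j^{(n)}A_l^{(n)}+C_{jl}^{(n)}-\int y_jy_l\,d(\lambda_1\mathcal E_1+\lambda_2\mathcal E_2).$$

By (C1), $D_{jl}=D_{lj}=D_{jl}^*$. Equations (8)–(10) and $(\lambda_2+\lambda_3)n=O(n^{3/4})$ give $D_{uu}=O(n^{3/4})$. By polarization, $\|D_{jl}\|\le\eta:=\kappa_0n^{3/4}$ for a constant $\kappa_0>0$.

*Step 3: correcting the second moments.* Take $\kappa=k\kappa_0$, so that $s\ge k\eta$. The block matrix $[D_{jl}]+s\mathsf I$ equals

$$\sum_{j<l}\sum_\pm(e_j\pm e_l)(e_j\pm e_l)^T\otimes\tfrac12(\eta\mathsf I\pm D_{jl})+\sum_je_je_j^T\otimes\big[\{s-(k-1)\eta\}\mathsf I+D_{jj}\big].$$

This is a finite sum $\sum_\alpha v_\alpha v_\alpha^T\otimes W_\alpha$ with $v_\alpha\in\mathbb R^k$ and $W_\alpha\ge0$.

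Let $\mathcal E_3$ put mass $W_\alpha/(2\lambda_3T^2)$ at each of the points $\pm Tv_\alpha$, and the remaining mass at the origin. For large $T$ this is a measurement. Its first moments vanish, and the second moments of $\lambda_3\mathcal E_3$ form the matrix $[D_{jl}]+s\mathsf I$. Hence the mixture $\mathcal E$ satisfies (5).

It remains to make the support finite. Given a positive measure and finitely many integrable functions, some finitely supported positive measure gives those functions the same integrals [Richter (1957); see also Bayer and Teichmann (2006)]. Write $d\mathcal E=f\,d(\operatorname{tr}\mathcal E)$ with $f(y)\ge0$. Apply this result to the measure $\operatorname{tr}\mathcal E$ and the entries of $f$, $y_jf$ and $y_jy_lf$. □

PROOF OF THEOREM 1 (Attainability with finite mean sample size). Clearly (iii) implies (i).

(i) *implies* (C1). Let $M$ be attaining, and put $\bar m_n(x)=P_nm_n(x)P_n$. By Lemma 1(a),

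$$P_nL_j^{(n)}m_nL_l^{(n)}P_n=y_jy_l\,\bar m_n .$$

Therefore, for every admissible pair $\sigma,\tau$ in (6),

$$F_n=\int yy^T\operatorname{tr}(\omega_n\bar m_n)\,d\mu_n. \tag{11}$$

In particular, $F_n$ is real.

Take $\tau=\rho$, and let $\sigma$ be any density matrix on $S$. Then $\sigma\le c\rho$ for some constant $c$. It follows from Lemma 1(b) that $G_g\to0$. It also follows that $\nu(\sigma)=\sum_{n\ge1}\operatorname{tr}(\omega_nR_n)$ is finite. Thus (6) gives

$$\sum_nF_n=Z(\sigma)+\nu(\sigma)Z(\rho). \tag{12}$$

The choice $\sigma=\rho$ shows that $Z(\rho)$ is real. Then (12) shows that $Z(\sigma)$ is real for every $\sigma$ on $S$, which is (C1).

(i) *implies* (C2). Let $u\in K$, so that $L_u^{(n)}P_n=A_u^{(n)}P_n$. Lemma 1(a) gives $\bar m_n(A_u^{(n)}-u\cdot y)=0$. Taking adjoints, we see that $\bar m_n$ commutes with $A_u^{(n)}$. By (2) and induction, so does $P_nR_nP_n$.

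Put $\sigma_t=e^{\mathrm itA_u}\sigma e^{-\mathrm itA_u}$, and define $\rho_t$ in the same way. Since $[A_u,A_j]=0$, we have $\operatorname{tr}(\rho_tL_j)=0$. So (6) applies to the pair $\sigma_t,\rho_t$. By (11) and the commutation just proved, neither $F_n$ nor $\operatorname{tr}(\omega_nR_n)$ depends on $t$. As $G_g\ge0$, we obtain

$$\sum_nF_n\le Z(\sigma_t)+\nu(\sigma)Z(\rho_t)\qquad\text{for all }t\in\mathbb R.$$

By (12), equality holds at $t=0$. The derivative of the right side must therefore vanish there. Since $A_u$ commutes with $A_jA_l$, this says

$$\operatorname{tr}(\sigma[A_u,C_{jl}])+\nu(\sigma)\operatorname{tr}(\rho[A_u,C_{jl}])=0 .$$

Taking $\sigma=\rho$ shows that the second trace is zero. The first is then zero for every $\sigma$, which is (C2).

(ii) *implies* (iii). Let $\Pi_1$ project $\mathcal H^{\otimes r}$ onto its antisymmetric subspace, and let $\Pi_0=\mathsf I-\Pi_1$. For a word $w\in\{0,1\}^g$, put $\Pi_w=\Pi_{w_1}\otimes\dots\otimes\Pi_{w_g}$, and let $|w|$ be its number of ones. With $n=rg$, the projector $\Pi_w$ commutes with $P_n$ and with every $X^{(n)}$.

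Measure $\{\Pi_0,\Pi_1\}$ on successive groups of $r$ copies. Stop at the first $g\ge1$ for which the observed word satisfies $|w|\ge\kappa(rg)^{3/4}$, with $\kappa$ from Lemma 3.

Under $\theta'$, the letters are independent Bernoulli variables with success probability $\beta=\operatorname{tr}\{\rho(\theta')^{\otimes r}\Pi_1\}$. This is the $r$th elementary symmetric function of the eigenvalues of $\rho(\theta')$, so it is positive when the rank is at least $r$. For large $g$, Chernoff's bound gives

$$\Pr\nolimits_{\theta'}(N>rg)\le\Pr\{\operatorname{Bin}(g,\beta)\le g\beta/2\}\le e^{-g\beta/8}. \tag{13}$$

Fix a word $w$ at which sampling stops. Write $s=|w|$, $n=rg$ and $n'=n-rs$, and let $V_w=\Pi_wS^{\otimes n}$. The space $\Pi_1S^{\otimes r}=\bigwedge^rS$ is one-dimensional. For every operator $X$ on $S$, the operator $X^{(r)}$ acts on it as $\operatorname{tr}X$. Deleting the $s$ one-dimensional factors identifies $V_w$ with

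$$V'=(\Pi_0S^{\otimes r})^{\otimes(g-s)}\subset S^{\otimes n'}.$$

This subspace is invariant under every $X^{(n')}$. Under the identification,

$$A_j^{(n)}=A_j^{(n')}+s(\operatorname{tr}A_j)\mathsf I,\qquad C_{jl}^{(n)}=C_{jl}^{(n')}+sJ_{jl}\mathsf I .$$

Since $s\ge\kappa (n')^{3/4}$, Lemma 3 applies to $n'$ and $s$. Compress the resulting measurement to $V'$, and translate its outcomes by $s(\operatorname{tr}A_j)_{j}$. We obtain a measurement acting on $V_w$ whose moments are the restrictions of (4) to $V_w$.

Now apply Lemma 2 with $\mathcal H'=\Pi_w\mathcal H^{\otimes n}$, $V=V_w$ and $T_j=L_j^{(n)}|_{\mathcal H'}$. Use the resulting operators $M_{w,x}$, extended by zero, as the final measurement. Thus $m_n(w,x)=M_{w,x}$, with $\mu_n$ the counting measure. For each $w$ these operators sum to $\Pi_w$, so (2) holds. They satisfy Lemma 1(a), because $\Pi_w$ commutes with $L_j^{(n)}$ and $P_n$.

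Finally, each $R_n$ is a sum of orthogonal projectors of the form $\Pi_w\otimes\mathsf I$, so it commutes with $L_j^{(n)}$. Hence

$$\operatorname{tr}(\rho^{\otimes n}L_j^{(n)}R_nL_j^{(n)})\le n^2\|L_j\|^2\Pr\nolimits_\theta(N>n),$$

which tends to zero by (13). So Lemma 1(b) holds, and $M$ is attaining. □

PROOF OF THEOREM 2 (Attainability with fixed sample size). Statement (iii) implies (i), and (i) implies (ii) by Theorem 1. Assume (ii), and choose coordinates with $J=\mathsf I_{k'}\oplus0$. Let $\widetilde C=[C_{jl}]_{j,l\le k'}$; the other blocks of $C$ vanish. For nonzero $z\in\mathbb C^{k'}$ we have $\|QL_zP\|_2^2=|z|^2>0$. Regularity then gives

$$\langle z\otimes\psi,\widetilde C(z\otimes\psi)\rangle=\|QL_z\psi\|^2>0\qquad(0\ne\psi\in S). \tag{14}$$

We claim that $\widetilde C^{(g)}=[C_{jl}^{(g)}]_{j,l\le k'}$ is positive definite for all large $g$. We use the following theorem [Doherty, Parrilo and Spedalieri (2004)]. Suppose that a state on $\mathbb C^{k'}\otimes S$ has, for every $g$, an extension to $\mathbb C^{k'}\otimes S^{\otimes g}$ that is invariant under permutations of the copies of $S$. Then it is a convex combination of pure product states.

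If the claim fails, then for infinitely many $g$ there is a pure state in the kernel of $\widetilde C^{(g)}$. Average it over permutations, and let $\xi_g$ be its marginal on $\mathbb C^{k'}\otimes S$. Then $\operatorname{tr}(\xi_g\widetilde C)=0$. The sets of states having an invariant extension to $g$ copies are compact and decrease with $g$, so a limit point $\xi$ of the $\xi_g$ belongs to all of them. Thus $\xi$ is a mixture of pure product states with $\operatorname{tr}(\xi\widetilde C)=0$. This contradicts (14) and proves the claim.

Fix such a $g$. Choose $0<\varepsilon<g/r$ so small that the block matrix

$$C'_{jl}=C_{jl}^{(g)}-\varepsilon J_{jl}\mathsf I$$

is nonnegative. Factor it as $C'_{jl}=B_j^*B_l$, and set

$$L_j'=\begin{bmatrix}A_j^{(g)}&B_j^*\\B_j&0\end{bmatrix}.$$

Relative to the subspace $S^{\otimes g}$, the matrix corresponding to $J$ is $cJ$, where $c=gr^{g-1}-\varepsilon r^g>0$. The space $K$ is therefore unchanged. The $L_j'$ satisfy (C1) and (C2), because $[X^{(g)},Y^{(g)}]=[X,Y]^{(g)}$ and $J$ is symmetric.

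For all large $n$, Lemma 3 applies to the $L_j'$ with $s=n\varepsilon/c$. The added term $scJ$ cancels the subtracted term $n\varepsilon J$, so the moments obtained are exactly (4) for $gn$ copies. Lemmas 2 and 1 then give an attaining measurement on $gn$ copies.

The same argument works for $g+1$. Every large integer is the sum of a large multiple of $g$ and a large multiple of $g+1$. Fisher information adds over independent experiments, so (iii) follows. □

PROOF OF PROPOSITION 1 (Examples). (a) On $\mathbb C^3$ take

$$\rho=\operatorname{diag}(\tfrac12,\tfrac12,0),\qquad L_1=\operatorname{diag}(1,-1,0),\qquad L_2=ve_3^T+e_3v^T,$$

where $v=e_1+e_2$. Then $PL_1L_2P=0$, so (C1) holds. The first coordinate direction belongs to $K$. But $A_1=\operatorname{diag}(1,-1)$ does not commute with $C_{22}=vv^T$, so (C2) fails.

(b) Call a matrix *separable* if it is a sum of tensor products of nonnegative matrices. The separable matrices form a closed convex cone. Bennett et al. (1999) give five orthonormal product vectors in $\mathbb R^3\otimes\mathbb R^3$ whose orthogonal complement in $\mathbb C^3\otimes\mathbb C^3$ contains no nonzero product vector. The projector onto that complement is not separable. As the vectors are real products, it is unchanged by transposing the first factor.

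Adding a small multiple of $\mathsf I$ gives a positive definite, nonseparable block matrix $\Gamma=[\Gamma_{ab}]_{a,b=0}^2$ with $\Gamma_{ab}=\Gamma_{ba}$. These properties survive invertible congruences on the second factor and real invertible congruences on the first. We may thus arrange that $\Gamma_{00}=\mathsf I$ and $\operatorname{tr}\Gamma_{01}=\operatorname{tr}\Gamma_{02}=0$.

Put $A_j=\Gamma_{0j}$. The Schur complement $C_{jl}=\Gamma_{jl}-A_jA_l$ is positive definite, so $C_{jl}=B_j^*B_l$ with $B_j:\mathbb C^3\to\mathbb C^6$. On $\mathbb C^3\oplus\mathbb C^6$ take

$$\rho=P/3,\qquad L_j=\begin{bmatrix}A_j&B_j^*\\B_j&0\end{bmatrix},$$

where $P$ projects onto the first summand. This model is regular, has $K=\{0\}$, and satisfies (C1).

Consider any one-copy measurement, with $y$ as in (7). Put $L_0=\mathsf I$ and $y_0=1$. For $a=0,1,2$, the maps $\psi\mapsto m_1(\cdot)^{1/2}L_a\psi$ from $S$ to $L^2(\mu_1;\mathcal H)$ have Gram matrix $\Gamma$. The maps $\psi\mapsto y_a(\cdot)m_1(\cdot)^{1/2}\psi$ have Gram matrix $\int[y_ay_b]\otimes Pm_1P\,d\mu_1$, which is separable.

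By (7), the squared Hilbert–Schmidt distances between corresponding maps add up to $3\operatorname{tr}\{I(\theta)-i(\theta,M)\}$. If this quantity could be made arbitrarily small, $\Gamma$ would be a limit of separable matrices. That is impossible.

(c) The scores of $\rho'$ are $L_j'=L_j\oplus0$. They annihilate a unit vector $\phi$ spanning the new summand, and $\phi$ lies in the support of $\rho'$. If $\rho$ has an attaining one-copy measurement, adjoining the projector onto $\phi$, with $y=0$, gives one for $\rho'$.

Conversely, let $M$ be attaining for $\rho'$, with $R_g=0$. Define isometries $U_n\psi=\psi\otimes\phi^{\otimes(n-1)}$ for $\psi\in\mathcal H$. By (2), the operators $U_n^*m_n(x)U_n$, $n\le g$, form a measurement on $\mathcal H$ with outcome $(n,x)$. Since $L_j'^{(n)}U_n=U_nL_j$, Lemma 1(a) for $M$ gives

$$U_n^*m_n(x)U_n(L_j-y_j)P=0 .$$

So this measurement is attaining for $\rho$.

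Finally, start from the model in (b). Then $\rho'$ satisfies (C1) and has $K=\{0\}$, so Theorem 1 provides an attaining measurement. By what was just proved, no attaining measurement has bounded $N$. □
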